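\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathcal Z}
\newcommand{\eps}{\varepsilon}

\title{Sharp bounds on the number of factorizations in polynomial matrix methods for a class of evolutionary PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bernoulli matrix method of Luo, Gu, Carpentieri and Guo uses polynomials of degree $N$ on one time interval, with preconditioners that factorize the spatial matrix and at most two shifts of it. We determine how well any such scheme can resolve the free modes of wave and telegraph equations, allowing an arbitrary Appell basis and $m\ge1$ arbitrary shifts. Suppose that the stability constant, and the factor by which the determinant of the preconditioned symbol varies, grow at most polynomially in $N$. Then every frequency above $CN^{1-1/(2m)}(\log N)^{1/(2m)}$ has an error of order one. The second assumption holds when the preconditioner is a perturbation of bounded block rank and GMRES converges uniformly in polynomially many steps. For $N$ divisible by $m$, a basis built from powers of Butterworth polynomials attains this frequency range up to a constant factor, with uniform stability and a direct solver. Within this class, order $\log N$ factorizations are therefore necessary and sufficient for geometric convergence on analytic initial data. For the free modes of parabolic problems with spectrum in a fixed sector, one complex factorization gives the optimal order at every finite smoothness.
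\end{abstract}

\noindent\textbf{Key words.} evolutionary PDEs; Appell polynomials; collocation method; dimension expanded preconditioners; lower bounds.

\noindent\textbf{MSC codes.} 65M70, 65L06, 65F08, 41A20

\section{Introduction}
We consider the time discretization, on $0\le t\le1$, of the problems
\begin{align}
u'+Qu&=f, & u(0)&=u_0,\label{first}\\
u''+2\beta u'+Qu&=f, & u(0)&=u_0,\quad u'(0)=u_1,\label{second}
\end{align}
where $\beta\ge0$ and the real matrix $Q$ discretizes a spatial differential operator. Heat and advection-diffusion equations lead to \eqref{first}. The wave equation ($\beta=0$) and the telegraph equation ($\beta>0$) lead to \eqref{second}.

Luo, Gu, Carpentieri and Guo \cite{LGCG} obtain $Q$ by barycentric rational collocation and expand $u$ in the Bernoulli polynomials of degree at most $N$. They solve the resulting block system with three dimension expanded preconditioners. Each differs from the expanded matrix in at most three block columns, and needs the LU factors of $Q$ and of at most two shifts of $Q$. The number of these expensive factorizations does not grow with $N$ \cite[Remark 4.7]{LGCG}. Their truncation error $O((2\pi)^{-N})$ assumes a common bound for all time derivatives, which excludes the free modes $e^{-zt}$ with $|z|>1$. We ask how well these modes can be computed if the basis, the shifts and the preconditioner are all chosen as well as possible.

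The link between factorizations and accuracy has a long history. Collocation, tau and implicit Runge--Kutta methods were connected by Wright \cite{Wright}. Butcher \cite{Butcher} showed how to reduce the stage equations to shifted systems, one factorization serving each distinct eigenvalue of the coefficient matrix. This led to singly implicit methods based on Laguerre polynomials \cite{Burrage}. The closest earlier lower bounds that we know are the order barriers for rational approximations of the exponential with real poles or few distinct nonreal poles \cite{NW,WHN}, and their versions for oscillation equations \cite{NWa}. They concern the limit $z\to0$, where every method considered below has order at least $N$, and do not determine the range of resolved frequencies. Approximation with a repeated pole on a half-line was studied by Andersson \cite{Andersson}, and recently in \cite{GS,XZ}. Those results concern real decaying modes and allow a free numerator, whereas in a collocation method the denominator determines the numerator. Preconditioners for given Runge--Kutta families are analyzed in \cite{SKPD,OR}, among others.

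In this paper we treat all methods whose residual on a free mode is a multiple of one fixed real polynomial of degree $N$. This includes the Bernoulli method and all collocation methods. The preconditioner has blocks that are polynomials in $Q$, and is inverted exactly using $m$ distinct nonzero shifts. Let $S$ be the stability constant. Let $\kappa$ be the factor by which the determinant of the preconditioned symbol varies over a half-line of eigenvalues of $Q$. For a direct solver $\kappa=1$. For a perturbation of block rank $r$ with which GMRES always halves the residual in $k$ steps, $\kappa\le(3k^2)^r$ (Lemma \ref{gmres}). Put
\begin{equation}\label{X}
L=\log(N\kappa S),\qquad X=N\,(L/N)^{1/(2m)}.
\end{equation}
Our results are as follows.
\begin{itemize}
\item[(b1)] For \eqref{second} and $m\ge1$, every frequency above $CX$ has an error of at least $\frac12e^{-\beta}$. The constant $C$ depends only on $\beta$ and on the half-line (Theorem \ref{lower}).
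\item[(b2)] If $m$ divides $N$, an explicit basis with a direct solver resolves all frequencies below $cX$. The stability constant may be prescribed, up to an absolute factor, anywhere between $1$ and $e^N/N$ (Theorem \ref{upper}). Hence, when $\kappa S$ grows polynomially, order $\log N$ shifts are necessary and sufficient for geometric convergence on analytic data (Corollary \ref{rates}).
\item[(b3)] For \eqref{first} with spectrum in a sector of half-angle below $\pi/2$, one conjugate pair of shifts gives the optimal order at every finite smoothness (Theorem \ref{heat}). If all but a bounded number of the solves use $Q$ itself, as in \cite{LGCG}, and $\kappa$ grows polynomially, then convergence is at best algebraic even on a single mode (Proposition \ref{unshifted}).
\end{itemize}
All statements concern the time error for $f=0$, on one time interval and in exact arithmetic.

Section \ref{s2} collects facts about polynomials. Section \ref{s3} defines the methods and preconditioners, and Section \ref{s4} proves the main results. Examples and conclusions follow in Sections \ref{s5} and \ref{s6}.

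\section{Preliminaries}\label{s2}
We write $\|\cdot\|$ for the maximum norm on $[0,1]$, and $\Pi_n$ for the complex polynomials of degree at most $n$. The letters $c,C$ denote positive constants that may change from line to line. We use the inequalities of Markov and Bernstein in the following form.

\begin{proposition}[see \cite{BE}]\label{markov}
Let $v\in\Pi_n$ satisfy $|v|\le1$ on $[-1,1]$. Then $|v'|\le n^2$ on $[-1,1]$. Moreover, $|v(x)|\le(2|x|+1)^n$ for $x\in\mathbb C$, and $|v(x)|\le(2x)^n$ for real $x\ge1$.
\end{proposition}

The next lemma is the familiar limit on the number of wavelengths that a polynomial can resolve.

\begin{lemma}\label{sign}
If $z=\beta+i\omega$ with $\beta\ge0$ and $|\omega|\ge\pi(n+1)$, then $\|v-e^{-zt}\|\ge e^{-\beta}$ for all $v\in\Pi_n$.
\end{lemma}
\begin{proof}
At $t_j=j\pi/|\omega|$, $0\le j\le n+1$, we have $e^{-zt_j}=(-1)^je^{-\beta t_j}$. A smaller error would make $\Re v$ change sign $n+1$ times.
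\end{proof}

A polynomial with few distinct zeros can be nearly constant on an interval only if most of its zeros are far away. The following quantitative form is in the spirit of Tur\'an's power sum method \cite{Turan}. Its proof uses the elementary bound
\begin{equation}\label{mean}
\frac1{|J|}\int_J\log|x-a|\,dx\ge\log\frac{|J|}{2e}\qquad(a\in\mathbb C,\ J\text{ a real interval}).
\end{equation}

\begin{lemma}\label{zeros}
Let $d$ be a real polynomial with at most $m$ distinct complex zeros, and suppose that $|\log|d||\le L$ on $J=[\frac12,1]$. For $R\ge1$, the number of its zeros in $|x|\le R$, counted with multiplicity, is at most $L(CR)^m$, where $C$ is absolute.
\end{lemma}
\begin{proof}
Let $x_1,\dots,x_l$ be the distinct zeros, where we may assume $1\le l\le m$. Write $d'/d=W/V$ with $V=\prod_j(x-x_j)$ and $\deg W=l-1$. Put $\Theta=\prod_j\max(R,|x_j|)$.

The function $\log|d|$ has at most $l$ intervals of monotonicity in $J$, so $\int_J|W/V|\le2lL$. Also $|V|\le2^l\Theta$ on $J$. By Markov's inequality, $|W|\ge\frac12\max_J|W|$ on a subinterval of length $1/(8l^2)$, whence $\max_J|W|\le16l^2\int_J|W|$. Proposition \ref{markov} now gives
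\[
|W(x)|\le32\,l^3\,2^l(23R)^{l-1}L\,\Theta\qquad(|x|\le2R).
\]
The mean of $\log\bigl|\rho-|x_j|\bigr|$ over $R<\rho<2R$ is at least $\log(\max(R,|x_j|)/(8e))$. This follows from \eqref{mean} if $|x_j|\le4R$, and is immediate otherwise. Hence there is $\rho\in(R,2R)$ with $|V|\ge(8e)^{-l}\Theta$ on $|x|=\rho$. By the argument principle, the number of zeros inside this circle is at most $\rho\max_{|x|=\rho}|W/V|\le L(CR)^l$.
\end{proof}

\section{Matrix methods with an arbitrary Appell basis}\label{s3}
\subsection{The method for an ODE}
Let $M$ be a real polynomial of exact degree $N\ge2$. For $0\le j\le N$, let $A_j$ be the monic multiple of $M^{(N-j)}$. Then $A_j'=jA_{j-1}$, and every real monic Appell basis of $\Pi_N$ arises in this way. The integration matrix $P$ represents, in this basis, the map
\[
A_{j-1}\mapsto\bigl(A_j-A_j(0)\bigr)/j\quad(1\le j\le N),\qquad A_N\mapsto0 .
\]
For the Bernoulli polynomial $M=B_N$ this is the matrix of \cite{LGCG}.

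For $u'+zu=0$, $u(0)=1$, the method solves $(I+zP)U=e_0$, where $e_0=(1,0,\dots,0)^\top$. It returns $u_N(t;z)=\sum_jU_jA_j(t)$, with error
\[
E(z)=\|u_N(\cdot\,;z)-e^{-zt}\| .
\]
Define
\[
p(w)=\sum_{k=0}^NM^{(k)}(0)(-w)^k,\qquad q(z)=z^Np(1/z),\qquad y(t;z)=\sum_{k=0}^N(-z)^{-k}M^{(k)}(t).
\]
Every real polynomial $p$ of degree $N$ determines a method. Comparing coefficients gives
\begin{equation}\label{res}
M(t)=\operatorname*{Res}_{\zeta=0}\frac{e^{\zeta t}p(-1/\zeta)}{\zeta},\qquad
y(t;z)=\operatorname*{Res}_{\zeta=0}\frac{e^{\zeta t}p(-1/\zeta)}{\zeta}\,\frac{z}{\zeta+z}.
\end{equation}
The representation in the next lemma is classical \cite{Wright,Norsett}.

\begin{lemma}\label{formula}
We have $\det(I+zP)=q(z)/q(0)$. If $z\ne0$ and $q(z)\ne0$, then
\begin{equation}\label{err}
u_N(t;z)=\frac{y(t;z)}{p(1/z)}=e^{-zt}+\frac{z}{p(1/z)}\int_0^te^{-z(t-s)}M(s)\,ds .
\end{equation}
If also $\Re z\ge0$, then
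\begin{equation}\label{two}
\frac{|z|\,\|M\|}{16N^2+2|z|}\le|p(1/z)|\,E(z)\le|z|\,\|M\| .
\end{equation}
\end{lemma}
\begin{proof}
Row $j\ge1$ of the system reads $zU_{j-1}/j+U_j=0$, so $U_j=(-z)^jU_0/j!$. Adding $A_j(0)$ times row $j$ to row $0$, for all $j\ge1$, turns that row into $\sum_jA_j(0)U_j=1$. Hence the determinant is $\sum_jA_j(0)(-z)^j/j!=q(z)/q(0)$, and $u_N$ is the multiple of $y$ with $u_N(0)=1$. Since $y(0;z)=p(1/z)$ and $y'+zy=zM$, we obtain \eqref{err} and the upper bound in \eqref{two}.

Let $F(t)$ be the integral in \eqref{err}, so that $F'+zF=M$. By Markov's inequality, $|M|\ge\|M\|/2$ on an interval $J\subset[0,1]$ of length $1/(4N^2)$. Thus $|J|\,\|M\|/2\le|\int_JM|\le(2+|z||J|)\|F\|$, which is the lower bound.
\end{proof}

In particular, $u_N'+zu_N$ is a multiple of $M$. Collocation at real nodes $t_1,\dots,t_N$ is the case $M=\prod_j(t-t_j)$.

\subsection{The block systems and their preconditioners}
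As in \cite{LGCG}, integrate \eqref{first} once and \eqref{second} twice, and replace integration by $P$. The block matrix is $H(Q)$, obtained by substituting $Q$ for $\lambda$ in each entry of
\[
H(\lambda)=I+\lambda P\quad\text{for \eqref{first}},\qquad
H(\lambda)=I+2\beta P+\lambda P^2\quad\text{for \eqref{second}}.
\]
For $f=0$, the right-hand sides are the coefficient vectors of $u_0$ and of $u_0+(u_1+2\beta u_0)t$, respectively.

For \eqref{second}, fix $\lambda_0>\beta^2$ and put
\[
\Sigma=[\lambda_0,\infty),\qquad\omega_0=(\lambda_0-\beta^2)^{1/2},\qquad\Z=\{\beta+i\omega:\ |\omega|\ge\omega_0\}.
\]
An eigenvalue $\lambda\in\Sigma$ has the free modes $e^{-zt}$ and $e^{-\bar zt}$, where $z\in\Z$ and $|z|^2=\lambda$. We have
\begin{equation}\label{factor}
H(\lambda)=(I+\bar zP)(I+zP),\qquad\det H(\lambda)=|q(z)|^2/q(0)^2 .
\end{equation}
The initial data $(1,-z)$ give the right-hand side $(I+\bar zP)e_0$. The computed solution is therefore again $u_N(t;z)$. The \emph{stability constant} is
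\[
S=\sup_{z\in\Z}\|u_N(\cdot\,;z)\|\ \ge1 .
\]

\begin{definition}\label{def}
A \emph{preconditioner} is a pair $\HH(\lambda),\PP(\lambda)$ of square real matrix polynomials of the same size, such that $\det\HH$ is a nonzero constant multiple of $\det H$. It has $m$ \emph{shifts} if $\det\PP$ has at most $m$ distinct nonzero complex zeros. Its \emph{block rank} is $r=\max_\lambda\operatorname{rank}(\HH(\lambda)-\PP(\lambda))$. Its \emph{distortion} on a set $\Sigma$ is
\[
\kappa=\frac{\sup_\Sigma|\mu|}{\inf_\Sigma|\mu|},\qquad\mu=\frac{\det\HH}{\det\PP},
\]
with $\kappa=\infty$ if either determinant vanishes somewhere on $\Sigma$.
\end{definition}

Here $\HH(Q)$ is the dimension expanded matrix, and $\PP(Q)$ preconditions it. Everything may depend on $N$. Suppose that $\PP(Q)^{-1}$ is applied through products with $Q$ and solves with $Q,Q+s_1I,\dots,Q+s_mI$. Then $\PP(\lambda)^{-1}$ has no finite poles other than $0,-s_1,\dots,-s_m$, so there are $m$ shifts. A conjugate pair of shifts can share one complex factorization.

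By \cite[Theorems 4.2, 4.5, 4.6]{LGCG}, the preconditioners $P_{\rm DE1}$, $P_{\rm DE2}$, $P_{\rm DE3}$ have $(m,r)$ at most $(0,1)$, $(1,2)$, $(2,3)$, respectively. The choice $\PP=\HH=H$ is a direct solver, with $r=0$ and $\kappa=1$. A Schur decomposition of $P$ reduces it to a block triangular system.

The next lemma shows that an effective preconditioner of low block rank has small distortion. Part (ii) adapts Greenbaum's argument for the sharpness of Krylov bounds \cite{Greenbaum}.

\begin{lemma}\label{gmres}
Let $\HH$ and $\PP$ be nonsingular on a real interval $\Sigma$, and put $G=\HH\PP^{-1}$.
\begin{itemize}
\item[(i)] If all eigenvalues of $G(\lambda)$, $\lambda\in\Sigma$, have modulus in $[1/K,K]$, then $\kappa\le K^{2r}$.
\item[(ii)] Suppose that $k$ steps of right-preconditioned GMRES, started from zero, halve the residual norm for every diagonal $Q$ with entries in $\Sigma$ and every complex right-hand side. Then $\kappa\le(3k^2)^r$.
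\end{itemize}
\end{lemma}
\begin{proof}
Since $G-I$ has rank at most $r$, all but $r$ eigenvalues of $G$ equal $1$. The others can be labelled as continuous functions on $\Sigma$ \cite[Theorem II.5.2]{Kato}, and their product is $\mu$. This proves (i).

For (ii), suppose that the modulus of one of these functions takes the values $a$ and $\rho a$, with $\rho>1$. It suffices to show that $\rho\le3k^2$. Let $x_0,\dots,x_k$ be the extreme points of the Chebyshev polynomial $T_k$ transplanted to $[a,\rho a]$. By continuity there are $\lambda^{(j)}\in\Sigma$ and eigenvalues $\mu_j$ of $G(\lambda^{(j)})$ with $|\mu_j|=x_j$. For $Q=\operatorname{diag}(\lambda^{(0)},\dots,\lambda^{(k)})$, corresponding unit eigenvectors $v_j$ of $G(Q)$ lie in different blocks and are orthogonal.

Put $b_j=\prod_{i\ne j}x_i/|x_i-x_j|$. Lagrange interpolation gives $\sum_jb_j=T_k(\frac{\rho+1}{\rho-1})=:T$. Take the unit right-hand side $\sum_j(b_j/T)^{1/2}v_j$. If $\chi\in\Pi_k$ and $\chi(0)=1$, interpolation at the $\mu_j$ and the inequality $|\mu_i-\mu_j|\ge|x_i-x_j|$ give
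\[
1\le\sum_jb_j|\chi(\mu_j)|\le T\Bigl(\sum_j\frac{b_j}{T}|\chi(\mu_j)|^2\Bigr)^{1/2}.
\]
Thus the residual norm after $k$ steps is at least $1/T$, and so $T\ge2$. Since $T=\cosh(2k\operatorname{artanh}\rho^{-1/2})$, we obtain $3^{-1/2}\le\tanh(k\operatorname{artanh}\rho^{-1/2})\le k\rho^{-1/2}$.
\end{proof}

\section{Sharp bounds for preconditioners with few shifts}\label{s4}
\subsection{Case 1: parabolic equations}
We first consider preconditioners that mainly solve with $Q$ itself.

\begin{proposition}\label{unshifted}
Consider \eqref{first} with any $M$. Suppose that $\lambda^{N-\ell}$ divides $\det\PP(\lambda)$, where $0\le\ell\le N$, and that the distortion $\kappa$ on $[\lambda_0,\infty)$, $\lambda_0>0$, is finite. Then
\[
E(\lambda)\ge\frac1{3\kappa}\Bigl(\frac{\lambda}{16N^2}\Bigr)^{\ell+1}\qquad(\lambda_0\le\lambda\le4N^2).
\]
\end{proposition}
\begin{proof}
Normalize $\|M\|=1$. A constant multiple $d(w)$ of $w^N\det\PP(1/w)$ satisfies $|d|\le|p|\le\kappa|d|$ on $(0,1/\lambda_0]$. It is bounded at $0$, so it is a polynomial of degree at most $\ell$. Markov's inequality gives $|M^{(k)}(0)|\le(2N^2)^k$. Hence $|d|\le|p|\le2$ on $[0,1/(4N^2)]$. By Proposition \ref{markov}, $|p(1/\lambda)|\le2\kappa(16N^2/\lambda)^\ell$. Now apply the lower bound in \eqref{two}.
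\end{proof}

For $P_{\rm DE1}$ one has $\ell=0$. Deleting the same block in any other Appell basis gives $\ell\le1$. This obstruction disappears if the repeated factorization is suitably shifted.

\begin{theorem}\label{heat}
Let $0\le\theta<\pi/2$, $\eps=\cos\theta$, $N=2n$ and $\gamma=\eps N/100$. Define the method by
\[
p(w)=g(\gamma w)^n,\qquad g(x)=1+\sqrt{2-\eps}\,x+x^2 .
\]
Its direct solver for \eqref{first} uses one conjugate pair of shifts, and
\[
E(z)\le\frac5{4\eps}\Bigl(1+\frac{\eps\gamma}{|z|}+\frac{\gamma^4}{|z|^4}\Bigr)^{-N/4}\qquad(z\ne0,\ |\arg z|\le\theta).
\]
In particular, $E(z)\le C_{\nu,\theta}(|z|/N^2)^\nu$ in this sector whenever $0<\nu\le N/4$.
\end{theorem}
\begin{proof}
Put $b=\sqrt{2-\eps}\in[1,\sqrt2)$. Then $g=(1+\xi x)(1+\bar\xi x)$ with $|\xi|=1$, so $q$ has just two distinct zeros. For $x=\rho e^{i\alpha}$,
\[
|g(x)|^2=1+\rho^4+(4\cos^2\alpha-\eps)\rho^2+2b(\rho+\rho^3)\cos\alpha .
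\]
This is at least $1+\eps\rho+\rho^4$ for $|\alpha|\le\theta$. It is at most $1$ for $\alpha=\pm\pi/2$ and $\rho\le\sqrt\eps$.

For $|x|\le1/5$ we have $|g'/g-b|\le2|x|/(1-|x|)\le1/2$, so $\frac12\le\Re(g'/g)\le2$. Integrating horizontally from the imaginary axis gives, for $|x|\le\sqrt\eps/5$,
\[
\log|g(x)|\le2\Re x\quad(\Re x\ge0),\qquad\log|g(x)|\le\tfrac12\Re x\quad(\Re x\le0).
\]
Fix $t\in(0,1]$ and put $R=(n\gamma/(2t))^{1/2}$, so that $\gamma/R\le\sqrt\eps/5$. Compute the first residue in \eqref{res} on the contour formed by the right half of $|\zeta|=R$, the left half of $|\zeta|=2R$, and the two imaginary segments joining them. The preceding bounds give $|e^{\zeta t}g(-\gamma/\zeta)^n|\le1$ on this contour. Therefore $\|M\|\le1+(\log2)/\pi<5/4$.

By \eqref{err}, $E(z)\le|z|\,\|M\|/(|p(1/z)|\Re z)$, which proves the first bound. The second follows from $(1+x)^{N/4}\ge(1+Nx/(4\nu))^\nu$ for $x\ge0$.
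\end{proof}

The order $N^{-2\nu}$ is optimal for polynomials of degree $N$. Indeed, let $z\ge2$, $v\in\Pi_N$ and $\|v-e^{-zt}\|\le1/4$. Then $\|v'\|\le\frac52N^2$ and $|v(0)-v(2/z)|\ge\frac12-e^{-2}$, which forces $z<14N^2$.

\subsection{Cases 2 and 3: a lower bound for wave and telegraph equations}
For \eqref{second}, no choice of a bounded number of shifts has the same effect.

\begin{theorem}\label{lower}
Fix $\beta\ge0$ and $\lambda_0>\beta^2$. There is $C=C(\beta,\lambda_0)$ with the following property. Take any method of degree $N\ge2$ for \eqref{second} with finite stability constant $S$, and any preconditioner with $m\ge1$ shifts and finite distortion $\kappa$ on $[\lambda_0,\infty)$. With $X$ given by \eqref{X},
\[
E(z)\ge\tfrac12e^{-\beta}\qquad\text{for all }z\in\Z\text{ with }|z|\ge CX .
\]
\end{theorem}

The idea is to iterate one implication. If all frequencies above $Y$ are unresolved, then the computed high frequency modes are almost polynomials of degree $C\sqrt{XY}$. All frequencies above a multiple of that degree are then unresolved too.

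\begin{proof}
Constants in this proof depend only on $\beta$ and $\lambda_0$. Normalize $\|M\|=1$. If $L>N$, then $X>N$ and Lemma \ref{sign} suffices. So assume $L\le N$. Since $L\ge\log2$, we have
\begin{equation}\label{sizes}
\max(1,L)\le\sqrt{NL}\le X\le N .
\end{equation}
Call $Y\ge\max(X,\sqrt{\lambda_0})$ a \emph{cutoff} if $E(z)\ge\frac12e^{-\beta}$ for all $z\in\Z$ with $|z|\ge Y$. By Lemma \ref{sign}, $\pi(N+1)+\sqrt{\lambda_0}$ is a cutoff. By continuity there is a least cutoff $Y$, and $Y\le CN$. We shall find a cutoff that is at most $C\sqrt{XY}$. This implies $Y\le C^2X$, as required.

\emph{Step 1: the determinant is nearly constant on an interval.}
Since $E\le2S$ on $\Z$, inequality \eqref{two} gives
\begin{equation}\label{plow}
|p(1/z)|\ge\frac1{36N^2S}\qquad(z\in\Z,\ |z|\ge1).
\end{equation}
In particular $p(0)\ne0$, so $\deg q=N$. For $z\in\Z$ with $|z|\ge Y$, \eqref{two} also gives $|p(1/z)|\le2e^\beta|z|$.

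By \eqref{factor}, a real multiple $D$ of $\det\PP$ satisfies $|D(|z|^2)|\le|q(z)|^2\le\kappa|D(|z|^2)|$ on $\Z$. Hence $\deg D=N$. The real polynomial
\[
d(x)=(x/Y^2)^N\,D(Y^2/x)
\]
has degree at most $N$, does not vanish at $0$, and has at most $m$ distinct zeros. It satisfies
\begin{equation}\label{compare}
|d(x)|\le|p(1/z)|^2\le\kappa|d(x)|\qquad(z\in\Z,\ x=Y^2/|z|^2).
\end{equation}
The two bounds on $|p(1/z)|$ now show that $|\log|d||\le CL$ on $[\frac12,1]$.

\emph{Step 2: most shifts are small.}
List the zeros $x_j$ of $d$ with multiplicity, and put $R_j=\max(2,|x_j|)$. Let $\mathcal N(R)$ count the zeros with $|x_j|\le R$. For $R\ge1$, Lemma \ref{zeros} gives
\[
\mathcal N(R)\le\min\{N,\,CL(CR)^m\}\le N\min\{1,R/R_0\},\qquad R_0=c\,(N/L)^{1/m}.
\]
Consequently
\begin{equation}\label{sum}
\sum_jR_j^{-1/2}=\frac12\int_2^\infty\mathcal N(R)R^{-3/2}\,dR\le2NR_0^{-1/2}\le CX .
\end{equation}
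The mean of $\log|x-x_j|$ over $[\frac12,1]$ is at least $\log R_j-7/R_j$. This follows from \eqref{mean} if $|x_j|<2$, and from $|x-x_j|\ge R_j-1$ otherwise. If $d_*$ is the leading coefficient of $d$, averaging $\log|d|$ therefore gives
\[
\log|d_*|+\sum_j\log R_j\le CL+7\sum_jR_j^{-1}\le CX .
\]
Thus $|d(x)|\le e^{CX}\prod_j(1+x/R_j)$ for all $x\ge0$. Put $R_j=\infty$ for $\deg d<j\le N$. By \eqref{compare} and $\kappa\le e^X$,
\begin{equation}\label{rays}
|q(z)|^2\le e^{CX}\prod_{j=1}^N\bigl(|z|^2+Y^2/R_j\bigr)\qquad(z\in\Z).
\end{equation}

\emph{Step 3: growth in the complex plane.}
On $\mathbb C\setminus\Z$, let $\tilde z$ be the principal square root of $(z-\beta)^2+\omega_0^2$. It is analytic and has positive real part. Put $c_j=(\lambda_0+Y^2/R_j)^{1/2}$. The function
\[
q(z)\Big/\prod_{j=1}^N(\tilde z+c_j)
\]
is analytic and bounded on $\mathbb C\setminus\Z$. On both sides of $\Z$, the root $\tilde z$ is purely imaginary and $|\tilde z+c_j|^2=|z|^2+Y^2/R_j$. By \eqref{rays} and the maximum principle for bounded functions, the quotient has modulus at most $e^{CX}$.

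Now $|\tilde z|+c_j\le|z|+C+YR_j^{-1/2}$. Using \eqref{sum}, we obtain
\[
|p(w)|\le\exp\bigl(CX+C(N+XY)|w|\bigr)\qquad(w\in\mathbb C).
\]
By \eqref{sizes} and $Y\ge X$, we have $XY\ge N\log2$ and $X\le\sqrt{XY}$. So there is a constant $C_1\ge1$ such that, with $T=C_1\sqrt{XY}$,
\begin{equation}\label{growth}
|p(w)|\le\exp(T+T^2|w|)\qquad(w\in\mathbb C).
\end{equation}

\emph{Step 4: reduction of the degree.}
Let $n=\lceil KT\rceil$, with a constant $K\ge e^2$ to be fixed. Cauchy's estimate for \eqref{growth} on $|w|=n/T^2$ gives $|M^{(k)}(0)|\le e^{T+n}(T^2/n)^k$. Write
\[
y(t;z)=\sum_{k=0}^NM^{(k)}(0)\sum_{j=0}^k\frac{(-z)^{-j}\,t^{k-j}}{(k-j)!}.
\]
The terms with $k\le n$ form a polynomial in $\Pi_n$. For $|z|\ge n$ and $t\in[0,1]$, the inner sum has modulus at most $n^{-k}e^n$. The terms with $k>n$ therefore contribute at most
\[
e^{T+2n}\sum_{k>n}(T/n)^{2k}\le e^{T-2n}\le e^{-n}.
\]
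By \eqref{plow}, for $z\in\Z$ with $|z|\ge n$, the distance from $u_N(\cdot\,;z)$ to $\Pi_n$ is at most $36e^{2L-n}$. Since $n\ge KL$ and $L\ge\log2$, we can fix $K$ so that this is at most $\frac12e^{-\beta}$. Lemma \ref{sign} then shows that $\pi(n+1)+\sqrt{\lambda_0}$ is a cutoff. It is at most $C\sqrt{XY}$, which completes the proof.
\end{proof}

\begin{remark}
The theorem also holds for \eqref{first} when the distortion is measured on $\Z$. For $\beta=0$ this is the case of pure advection. Take $D$ to be a multiple of $\det\PP(z)\det\PP(2\beta-z)$. This is a real polynomial in $\lambda=z(2\beta-z)$ with at most $m$ distinct nonzero zeros. The proof then applies with $\kappa^2$ in place of $\kappa$.
\end{remark}

\subsection{Cases 2 and 3: a matching construction}
Step 2 indicates that the best determinant is as flat as $m$ distinct zeros permit. We therefore use the maximally flat polynomial of Butterworth \cite{Butterworth},
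\[
g(x)=\prod_{j=1}^m(1+\xi_jx),\qquad\xi_j=\exp\frac{i\pi(2j-1-m)}{2m}.
\]
It has real coefficients, its zeros lie in the open left half-plane, and
\begin{equation}\label{butter}
g(x)g(-x)=1+(-1)^mx^{2m},\qquad\sum_j\xi_j=\frac1{\sin(\pi/(2m))}\in\Bigl[\frac{2m}{\pi},m\Bigr].
\end{equation}

\begin{theorem}\label{upper}
There are absolute constants $\delta,C>0$ with the following property. Let $N=mn\ge2$ with positive integers $m,n$, and let $\sigma\ge1$ satisfy $L:=\log(N\sigma)\le N$. Put $X=N(L/N)^{1/(2m)}$ and $\gamma=\delta^2X^2/N$, and define the method by $p(w)=g(\gamma w)^n$. Its direct solvers for \eqref{first} and \eqref{second} have $m$ shifts. For all $z\ne0$ with $\Re z\ge0$,
\begin{equation}\label{ub}
\|u_N(\cdot\,;z)\|\le C\sigma,\qquad E(z)\le C\sigma|z|\bigl(1+(\gamma/|z|)^{2m}\bigr)^{-n/2}.
\end{equation}
If moreover $|z|\le X$, then $E(z)\le(C|z|/X)^L$.
\end{theorem}
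\begin{proof}
All constants in this proof are absolute, and $\delta\le1/240$ is fixed in Step 2. The zeros of $q$ are $z_j=-\gamma\xi_j$. For \eqref{second}, the zeros of $\det H$ are $z_j(2\beta-z_j)$. So there are $m$ shifts in both cases.

For fixed $t$, the function $u_N(t;z)$ is rational in $z$, finite at infinity, and has no poles in $\Re z\ge0$. By the maximum principle and conjugation, it suffices to prove the first bound in \eqref{ub} for $z=i\omega$ with $\omega>0$. Fix such a $z$ and $t\in(0,1]$. By \eqref{butter}, $|p(1/z)|\ge1$.

\emph{Step 1: the integrand.}
For $|x|\le1/4$, let $\phi(x)=\frac12\log(g(x)/g(-x))$, so that $\phi'(x)=\sum_j\xi_j/(1-\xi_j^2x^2)$. In this disc $|\phi'(x)-\phi'(0)|\le m/15$ and $|\phi''|\le m$. Since $\phi$ is imaginary on the imaginary axis,
\[
\Re\phi(x)=m\,h(x)\Re x,\qquad h(x)=\frac1m\int_0^1\Re\phi'(s\Re x+i\Im x)\,ds .
\]
Thus $\frac12\le h\le2$, the function $h$ is $1$-Lipschitz, and $h(\bar x)=h(x)$.

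Put $R=\delta X/\sqrt t$, so that $N\gamma=tR^2$ and $\gamma/R=\delta\sqrt t\,(L/N)^{1/(2m)}\le\delta$. For $|\zeta|\ge R/60$ we have $|\gamma/\zeta|\le1/4$ and $n|\gamma/\zeta|^{2m}\le tL/4$. In this region the function
\[
a(\zeta)=\bigl(1+(-1)^m(\gamma/\zeta)^{2m}\bigr)^{n/2}
\]
is analytic and satisfies
\begin{equation}\label{amp}
|a(\zeta)-1|\le e^{tL/4}-1\le te^{L/4}=:\alpha .
\end{equation}
By \eqref{butter}, in the same region,
\begin{equation}\label{phase}
|e^{\zeta t}p(-1/\zeta)|=|a(\zeta)|\,e^{\Psi},\qquad
\Psi=t\,(1-e^v)\Re\zeta,\qquad e^v=\frac{R^2h(-\gamma/\zeta)}{|\zeta|^2}.
\end{equation}

\emph{Step 2: the contour.}
By the intermediate value theorem there is $\eta\in[R/2,2R]$ with $\eta^2=R^2h(i\gamma/\eta)$. Put $\Lambda=tR$ and $\eps=\min(1,\Lambda^{-1/2})$. Let $\tau=\eps$ if $\omega\le\eta$, and $\tau=-\eps$ otherwise. Define the closed contour
\[
\Gamma:\quad\zeta(\vartheta)=\eta\exp(\tau-\cos\vartheta+i\vartheta),\qquad0\le\vartheta\le2\pi .
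\]
It winds once around $0$. On it, $R/15\le|\zeta|\le15R$ and $|d\zeta/\zeta|\le\sqrt2\,d\vartheta$, and
\[
v=2\cos\vartheta-2\tau+\log h(-\gamma/\zeta)-\log h(i\gamma/\eta).
\]
The distance from $\zeta$ to the nearer of $\pm i\eta$ is at most $C\eta(|\cos\vartheta|+\eps)$. Hence the difference of the logarithms has modulus at most $C\delta(|\cos\vartheta|+\eps)$. Fix $\delta$ so that $C\delta\le1$ here. Then
\[
|v|\le6,\qquad v\cos\vartheta\ge\cos^2\vartheta-3\eps|\cos\vartheta|\ge\tfrac12\cos^2\vartheta-\tfrac92\eps^2 .
\]
Now $\Psi=-\Lambda'v\cos\vartheta$, where $\Lambda'=t|\zeta|(e^v-1)/v$ lies between $c\Lambda$ and $C\Lambda$. Since $\Lambda\eps^2\le1$, we get $\Psi\le C-c\Lambda\cos^2\vartheta$. Therefore
\begin{equation}\label{gauss}
\int_0^{2\pi}e^\Psi\,d\vartheta\le C\eps .
\end{equation}

\emph{Step 3: the pole at $-z$.}
We have $|\zeta+z|\ge\omega|\cos\vartheta|$. If $|\cos\vartheta|\le\eps/2$, the choice of $\tau$ gives $|\log(|\zeta|/\omega)|\ge\eps/2$. In all cases, then, $|\zeta+z|\ge c\eps\omega$ on $\Gamma$. We claim that
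\begin{equation}\label{pole}
\frac{|a(\zeta)|\,\omega}{|p(1/z)|\,|\zeta+z|}\le C(\eps^{-1}+\alpha)\qquad(\zeta\in\Gamma).
\end{equation}
If $|\zeta+z|\ge|\zeta|/2$, then $\omega\le3|\zeta+z|$ and the left side is at most $3(1+\alpha)$.

Otherwise $\omega\le\frac32|\zeta|$. The discs of radius $|\zeta|/4$ centred on the segment from $\zeta$ to $-z$ lie in the region where \eqref{amp} holds. Cauchy's estimate gives $|a(\zeta)|\le|a(-z)|+4\alpha|\zeta+z|/|\zeta|$. As $|a(-z)|=|p(1/z)|\ge1$, the left side of \eqref{pole} is at most $\omega/|\zeta+z|+6\alpha$. This proves the claim.

Integrate the second function in \eqref{res} over $\Gamma$. Its residue at $\zeta=-z$, which may or may not be enclosed, is $-e^{-zt}p(1/z)$. By \eqref{err} and \eqref{phase}--\eqref{pole},
\[
|u_N(t;z)|\le C(1+\alpha\eps).
\]
Since $X\ge(N\log2)^{1/2}$, we have
\[
\alpha\eps\le t\,(N\sigma)^{1/4}(\delta X\sqrt t)^{-1/2}\le C\sigma^{1/4}.
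\]
This proves the first bound in \eqref{ub}. Letting $z\to\infty$ and using $p(0)=1$ gives $\|M\|\le C\sigma$.

\emph{Step 4: accuracy.}
The function $\log(1+|x|^{2m})-2\log|g(x)|$ is subharmonic in $\Re x>0$. It vanishes on the imaginary axis and at infinity. Hence $|g(x)|^2\ge1+|x|^{2m}$ for $\Re x\ge0$, and \eqref{two} gives the second bound in \eqref{ub}.

Finally, put $s=(\delta^2X/|z|)^{2m}$. Then $1+(\gamma/|z|)^{2m}=1+(L/N)s\ge s^{L/N}$, because $L\le N$. So $E(z)\le C\sigma|z|\,(|z|/(\delta^2X))^L$. For $|z|\le X\le N$ we have $\sigma|z|\le e^L$. As $L\ge\log2$, the prefactor can be absorbed into the base.
\end{proof}

The two theorems give rates for classes of initial data. For symmetric $Q$, the weight $|z|^{-\nu}$ corresponds to a bound on $Q^{\nu/2}u_0$. The weight $e^{-\varrho|z|}$ corresponds to analytic data, meaning a bound on $e^{\varrho\sqrt Q}u_0$.

\begin{corollary}\label{rates}
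Fix $\beta\ge0$, $\lambda_0>\beta^2$ and $A,\nu,\varrho>0$. Consider methods for \eqref{second} of large degree $N$, with preconditioners that have $m\ge1$ shifts and satisfy $\kappa S\le N^A$.
\begin{itemize}
\item[(i)] If $m$ divides $N$, the infimum of $\sup_{z\in\Z}|z|^{-\nu}E(z)$ over these methods lies between two constant multiples of
\[
N^{-\nu(1-1/(2m))}\,(\log N)^{-\nu/(2m)} .
\]
\item[(ii)] If a sequence of these methods satisfies $\sup_{z\in\Z}e^{-\varrho|z|}E(z)\le Ce^{-cN}$, then $m\ge c'\log N$ for all large $N$. Conversely, such a bound is attained whenever $m\ge\log N$ and $m$ divides $N$.
\end{itemize}
Both upper bounds are attained by a direct solver with $S$ bounded by an absolute constant.
\end{corollary}
\begin{proof}
Here $L\le(A+1)\log N$. For the lower bounds, apply Theorem \ref{lower} at $|z|=CX$. This gives (i) directly. In (ii) it gives $X\ge c''N$ for large $N$, with some $c''\in(0,1)$. Hence $2m\log(1/c'')\ge\log(N/L)$.

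For the upper bounds, take $\sigma=1$ in Theorem \ref{upper}, so that $E\le C$ on $\Z$. Once $\log N\ge\nu$, we have $E(z)\le(C|z|/X)^\nu$ for $|z|\le X/C$, which proves (i). If $m\ge\log N$, then $\gamma\ge cN$, and \eqref{ub} gives $E(z)\le C|z|(|z|/\gamma)^N$. Treating $|z|\le\gamma/2$ and $|z|>\gamma/2$ separately proves (ii).
\end{proof}

\begin{remark}
Suppose that $m$ and $r$ are fixed, and that $E(z)<\frac12e^{-\beta}$ for some $z\in\Z$ with $|z|\ge cN$. Theorem \ref{lower} forces $L\ge c'N$. By Lemma \ref{gmres}, either the stability constant or the worst-case number of GMRES steps is then exponentially large in $N$.
\end{remark}

\section{Examples}\label{s5}
The following examples are evaluated from the formulas above.

\medskip\noindent\textbf{Example 1. (Bernoulli basis)} Let $M=B_N$ with $N\ge4$ even. Since $B_j(1)=B_j(0)$ for $j\ne1$, the proof of Lemma \ref{formula} gives
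\[
u_N(1;z)=1-\frac{z}{D_N(z)},\qquad
D_N(z)=1+\frac z2+2\sum_{j=1}^{N/2}(-1)^{j+1}\zeta(2j)\Bigl(\frac z{2\pi}\Bigr)^{2j},
\]
where $\zeta$ now denotes the Riemann zeta function. The only eigenvalue of the symbol preconditioned by $P_{\rm DE1}$ that can differ from $1$ is $D_N(z)$ divided by its last term. For $|z|>2\pi$, this ratio tends to $(1+4\pi^2/z^2)^{-1}$, while $u_N(1;z)\to1$.

The slowest mode of the Dirichlet heat equation on the unit square has $z=2\pi^2$. For $N=12$ we find $D_{12}\approx-1.68\times10^6$. The preconditioned eigenvalue is about $0.91$, but $u_{12}(1)\approx1.00001$, whereas the exact value is about $2.7\times10^{-9}$. The PDE tests in \cite{LGCG} all use the forced solution $e^{x+y+t}$, which contains no such mode.

\medskip\noindent\textbf{Example 2. (One or two shifts for waves)} Take $\sigma=1$ in Theorem \ref{upper}. For $m=1$ we get $p=(1+\gamma w)^N$. Then $M$ is the Laguerre polynomial of degree $N$ in $\gamma t$, as in the singly implicit methods \cite{Burrage}, with $\gamma=\delta^2\log N$. It resolves frequencies up to order $(N\log N)^{1/2}$. Theorem \ref{lower} shows that this order is best possible for one shift when $\kappa S$ grows polynomially.

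For $m=2$ we get $p=(1+\sqrt2\gamma w+\gamma^2w^2)^{N/2}$. One complex factorization then resolves frequencies up to order $N^{3/4}(\log N)^{1/4}$, which is again best possible. Theorem \ref{heat} uses a middle coefficient smaller than $\sqrt2$. This permits $\gamma$ to be proportional to $N$, but makes $|p|<1$ on part of the imaginary axis.

\section{Conclusions}\label{s6}
For matrix methods of degree $N$ on one time interval, $m\ge1$ shifted factorizations resolve wave frequencies up to order $N(L/N)^{1/(2m)}$, and no further. Here $L=\log(N\kappa S)$ measures the instability and the distortion that are tolerated. When both grow polynomially, the bounded number of factorizations used in \cite{LGCG} is incompatible with geometric convergence on analytic wave data, in every Appell basis. Order $\log N$ factorizations restore it. For sectorial parabolic modes, one complex factorization already gives the optimal orders.

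The lower bound does not cover time stepping, or rational Krylov methods with a free numerator. It gives no restriction for preconditioners with exponentially large distortion, and Lemma \ref{gmres} does not exclude these when the block rank is proportional to $N$. We have not optimized the constants in the constructions, or analyzed source terms and rounding errors for the new bases.

\end{document}
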